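# A Reflection Theorem for Buffered Linear Toeplitz (BLT) Mechanisms: General Recurrences Save at Most One Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant noise generator with $d$ buffers can implement any linear recurrence of order $d$. Work on BLT mechanisms for streaming differential privacy optimizes over a small part of this class, with positive scales and real interlacing decays. We prove that this restriction costs at most one buffer. For every horizon $n$ and every recurrence of order $d$, an explicit interlacing BLT of degree $d+1$ has no larger max loss for private prefix sums. There is no error term and no stability assumption. The extra buffer is unnecessary once the loss is within an absolute constant of the Toeplitz optimum, and it is never needed for exponentially decayed sums over an infinite horizon. The proof reflects the roots of a single polynomial in $\sqrt{1-x}$. We also show that the conclusion fails under multiple participation.

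## 1 Introduction

We study lower-triangular Toeplitz matrices whose first column $c_0,c_1,\dots$ has a generating function in

$$
\mathcal R_d=\{\,c=q/p:\ p,q\in\mathbb R[x],\ \deg p,\deg q\le d,\ p(0)q(0)\ne0\,\}.
$$

These are the linear recurrences of order at most $d$. Their characteristic roots may be negative, complex, repeated or larger than one in modulus. The class contains the Toeplitz matrices with $d+1$ bands and their inverses. It also contains the nonzero multiples of

$$
1+\sum_{i=1}^d\frac{\alpha_ix}{1-\lambda_ix},\qquad \alpha_i>0,\quad \lambda_i\in(0,1)\text{ distinct},\quad \sum_{i=1}^d\frac{\alpha_i}{\lambda_i}<1. \tag{1}
$$

We call these **interlacing BLTs** of degree $d$. McMahan and Pillutla [1, Theorem 2] showed that the conditions in (1) are equivalent to

$$1>\lambda_1>\hat\lambda_1>\dots>\lambda_d>\hat\lambda_d>0,$$

where the $\hat\lambda_i$ are the decays of the inverse matrix. They asked which BLTs one should optimize over, and whether arbitrary recurrences offer a benefit.

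Our main result answers this question, to within one buffer, for the max loss under single participation. Let $\mathrm{OPT}_d(n)$ and $\mathrm{OPT}^+_d(n)$ be the infima of this loss at horizon $n$ over $\mathcal R_d$ and over (1), respectively. Then

$$
\mathrm{OPT}^+_{d+1}(n)\ \le\ \mathrm{OPT}_d(n)\ \le\ \mathrm{OPT}^+_d(n)\qquad\text{for all } n \text{ and } d.
$$

The second inequality is an equality in the near-optimal regime.

Section 2 gives background and Section 3 states the results. Section 4 reduces the main theorem to three propositions, and Section 5 contains the remaining proofs. Section 6 describes the construction as an algorithm.

## 2 Background

Let $\boldsymbol A$ be the $n\times n$ lower-triangular matrix of ones. For an input stream $\boldsymbol G$ and an invertible strategy matrix $\boldsymbol C$, the matrix mechanism releases $\boldsymbol A(\boldsymbol G+\boldsymbol C^{-1}\boldsymbol Z)$. The Gaussian noise $\boldsymbol Z$ is scaled to the sensitivity of $\boldsymbol C$. When each data item participates once, the sensitivity is the largest column norm of $\boldsymbol C$. The *max loss* is the sensitivity times the largest row norm of $\boldsymbol A\boldsymbol C^{-1}$. It is proportional to the largest root mean squared error of a released prefix sum.

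**Toeplitz Mechanisms.** If $\boldsymbol C$ has generating function $c$, the max loss is

$$
L(c)=\|c\|_n\|b\|_n,\qquad b(x)=\frac1{(1-x)c(x)},\qquad \|c\|_n^2=\sum_{t<n}c_t^2 .
$$

It is unchanged by rescaling $c$. Its minimum over all lower-triangular Toeplitz strategies is $\mathrm{OPT}(n)=\|f\|_n^2$ [2, Proposition 2.2], attained by the square root $f=(1-x)^{-1/2}$ of [3].

Dvijotham et al. [2] introduced recurrences as a way to generate the noise in small memory, with one buffer for each unit of order. They showed that order $O(\log^2(n/\delta))$ suffices for loss $\mathrm{OPT}(n)+\delta$. In private learning each buffer is as large as the model and $d$ is typically below 10, so the exact number of buffers matters.

**Notation Summary.** For a power series $F$, we write $F_t$ for its coefficients and $F^{[n]}=\sum_{t<n}F_tx^t$. We put $\langle F,G\rangle_n=\sum_{t<n}F_tG_t$, and omit the subscript for the sum over all $t$. The symbol $\int$ without a measure denotes the average over $|x|=1$. Throughout,

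$$s=\sqrt{1-x},\qquad \sigma=\sqrt{2/n}.$$

If $|x|\le1$ and $x\neq1$, then $s$ lies in the sector $K=\{s\ne0:|\arg s|\le\pi/4\}$.

## 3 Main Results

**Theorem 1.** *For every $n\ge1$, $d\ge0$ and $c\in\mathcal R_d$, there is an interlacing BLT $c^+$ of degree $d+1$ with $L(c^+)\le L(c)$.*

In particular, any lower bound on the number of buffers proved for interlacing BLTs holds for all recurrences, with the loss of one buffer. For additive approximation of the Toeplitz optimum, the two classes are exactly equivalent.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for all $n$ and $d$,*

$$\mathrm{OPT}_d(n)\le \mathrm{OPT}(n)+\delta_0\quad\Longrightarrow\quad \mathrm{OPT}^+_d(n)=\mathrm{OPT}_d(n).$$

The extra buffer in Theorem 1 is used only to handle the sharp cutoff at time $n$. For $0<\gamma<1$, consider the infinite lower-triangular workload with entries $\gamma^{j-k}$. Its max loss is $\|c\|\,\|1/((1-\gamma x)c)\|$.

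**Theorem 3.** *For every $\gamma\in(0,1)$ and every $d$, the infimum of this loss over $\mathcal R_d$ equals its infimum over interlacing BLTs of degree $d$.*

Single participation is essential. Suppose that $n=3k$ and that an item may participate up to $k$ times, with gaps of at least 3. Let $L_k$ be the max loss for prefix sums with the corresponding sensitivity.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all large $k$ divisible by 4. Some $c\in\mathcal R_2$ has $L_k(c)\le k+6k^{1/3}$. Every interlacing BLT, of any degree, has $L_k\ge k+\varepsilon_0\sqrt k$. The lower bound remains true if the last condition in (1) is weakened to $\sum_i\alpha_i<1$.*

**Comparison to Previous Literature.** The evidence for restricting to (1) has consisted of constructions and numerical optimization [1, 2, 4]. These show that the class contains good mechanisms. We know of no earlier theorem comparing it with all recurrences at a fixed memory budget.

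The closest results concern other objectives. Zolotarev's best uniform relative approximants to the square root have real interlacing zeros and poles. Xiang et al. [5] recently used them to show that independent damped modes are optimal among passive networks for approximating a $1/|\omega|$ spectrum in maximum relative error. Least-squares approximation of completely monotone and Stieltjes functions is studied in [6, 7]. Our loss is a product of truncated norms involving both a function and its reciprocal, which these results do not cover.

Several of our tools are classical. Approximating the square root through a ratio $H(-s)/H(s)$ goes back at least to Newman [8]. The same ratio is the reflection coefficient in the theory of absorbing boundary conditions, where its connection with interlacing is well known [9, 10]. Reflecting roots is the standard way to make a filter minimum-phase. We also use Foster's expansion [11] and Landau's device of dividing by a zero-free partial sum [12]. Our contribution is to prove that reflection in the variable $s$ contracts the error, and to carry this contraction over to the max loss at a finite horizon.

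## 4 Technical Tools and Proof Outline

**Sums and Differences.** Put $J(c)=\frac12(\|c\|_n^2+\|b\|_n^2)$. Then $L(c)\le J(c)$, with equality when $c$ is *balanced*, meaning that $\|c\|_n=\|b\|_n$. Every $c$ can be balanced by rescaling. The series $S=c+b$ and $D=c-b$ satisfy

$$
4J(c)=\|S\|_n^2+\|D\|_n^2,\qquad S^2-D^2=\frac4{1-x}. \tag{2}
$$

The optimum $f$ has $D=0$, so $D$ measures the error.

A **contraction** is a real rational function $\theta(x)$ with $|\theta|\le1$ on the closed unit disc. By Parseval's identity,

$$
\|\theta D\|_n^2\le\int|\theta|^2|D^{[n]}|^2\le\|D\|_n^2. \tag{3}
$$

**Blaschke Products to BLTs.** By a **Blaschke product** we mean $\beta(s)=H(-s)/H(s)$, where $H$ is a real polynomial with all roots in $\operatorname{Re}s<0$. Its degree is that of $H$. For nonconstant $\beta$, define

$$
g_\beta=\frac{1-\beta}{1+\beta},\qquad u_\beta=\frac{g_\beta+g_\beta^{-1}}2=\frac{1+\beta^2}{1-\beta^2},\qquad c_\beta=\frac{g_\beta}{s}.
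$$

The series associated with $c_\beta$ are

$$b_\beta=\frac1{sg_\beta},\qquad S_\beta=\frac{2u_\beta}s,\qquad D_\beta=\frac{-4\beta}{s(1-\beta^2)}.$$

**Lemma 5.** *Let $\beta$ be a nonconstant Blaschke product.*

*(a) Each of $c_\beta,b_\beta,S_\beta$ is a finite sum of the form*

$$
a+\sum_j\frac{a_j}{s^2+\nu_j}=a+\sum_j\frac{a_j\lambda_j}{1-\lambda_jx},\qquad a\ge0,\ \ a_j>0,\ \ \nu_j\ge0,\ \ \lambda_j=\frac1{1+\nu_j}. \tag{4}
$$

*For $S_\beta$ we have $a>0$.*

*(b) The function $g_\beta$ maps $K$ into $K$, and $u_\beta$ maps $K$ into $\Omega=\{u\in K:\operatorname{Re}u^2\ge\frac12\}$. All $u,v\in\Omega$ satisfy $|u|^2\ge\frac12$, $|u^2-1|\le|u|^2$ and*

$$
\cos(\arg u\pm\arg v)\ge\tfrac14\big(|u|^{-2}+|v|^{-2}\big). \tag{5}
$$

*(c) If $\deg\beta=2d+1$, then $c_\beta$ is an interlacing BLT of degree $d$. If $\deg\beta<2d+1$, it is a limit of such BLTs, locally uniformly in $|x|<1$.*

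**Recurrences to Blaschke Products.** For $c=q/p\in\mathcal R_d$, put

$$
P(s)=p(1-s^2)+s\,q(1-s^2),\qquad \rho=\frac{1-sc}{1+sc}=\frac{P(-s)}{P(s)}.
$$

The function $\rho$ is nonconstant, because $sc$ is a nonzero odd function of $s$. Cancel the common factor of $P(s)$ and $P(-s)$, which includes all roots on the imaginary axis. Sorting the remaining roots by half-plane gives

$$
\rho=\pm\beta_1/\beta_2,\qquad 1\le\deg\beta_1+\deg\beta_2\le2d+1, \tag{6}
$$

with Blaschke products $\beta_1,\beta_2$. Reflecting the roots in the right half-plane replaces $\rho$ by $\beta_1\beta_2$.

**Proposition 6.** *(a) In the setting of (6), $D_{\beta_1\beta_2}=\theta D$ for a contraction $\theta$. If both factors are nonconstant, then*

$$\theta=\pm\frac{u_{\beta_2}-u_{\beta_1}}{u_{\beta_2}+u_{\beta_1}}.$$

*(b) For any nonconstant Blaschke products $\beta_1,\beta_2$, we have $D_{\beta_1\beta_2}=\theta D_{\beta_1}$ for a contraction $\theta$. Moreover,*

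$$
|\theta|=\frac{|u_{\beta_2}^2-1|^{1/2}}{|u_{\beta_1}+u_{\beta_2}|},\qquad u_{\beta_1\beta_2}=\frac{1+u_{\beta_1}u_{\beta_2}}{u_{\beta_1}+u_{\beta_2}}. \tag{7}
$$

**From the Error to the Loss.** By (3), neither operation increases $\|D\|_n$. It remains to control $\|S\|_n$. Using the expansion (4) of $S_\beta$, define

$$
\kappa_\beta=\frac1\sigma\sum_ja_j\lambda_j^{n+1/2}.
$$

For $|x|=1$ and $x\ne1$, also define

$$
\eta=\frac{\sigma|1-x^n|}{2|s|},\qquad \tau=\min\Big\{\frac{|s|}\sigma,\frac\sigma{|s|}\Big\}.
$$

**Proposition 7.** *Let $c\in\mathcal R_d$, let $\beta$ be a nonconstant Blaschke product, and suppose that $D_\beta\equiv\theta D\pmod{x^n}$ for a contraction $\theta$. Then*

$$
4\big(J(c)-J(c_\beta)\big)\ \ge\ \int\Big(1-|\theta|^2-|1-\theta^2|\,\frac{\kappa_\beta\,\eta}{|u_\beta|}\Big)|D^{[n]}|^2 . \tag{8}
$$

Two more roots, placed at the scale of the horizon, make this integrand nonnegative. Let

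$$\beta_*=\Big(\frac{\sigma-s}{\sigma+s}\Big)^2.$$

**Proposition 8.** *Let $n\ge3$, let $\beta'$ be a nonconstant Blaschke product, and put $\beta=\beta'\beta_*$ and $\theta_*=D_\beta/D_{\beta'}$. Then, for $|x|=1$ and $x\neq1$:*

*(a) $\eta\le\min\{\tau,0.88\}$;*

*(b) $\kappa_\beta\le7/8$;*

*(c) $|u_\beta|\ge\eta$;*

*(d) $\dfrac{1-|\theta_*|^2}{1+|\theta_*|^2}\,|u_\beta|\ge\dfrac78\,\eta$.*

*Proof of Theorem 1.* Since $(1-s)/(1+s)=x/(1+s)^2$, the product $\beta=((1-s)/(1+s))^{2d+1}$ has $c_\beta\equiv f\pmod{x^{2d+1}}$. By Lemma 5(c),

$$
\text{an interlacing BLT of degree } d \text{ attains } \mathrm{OPT}(n)\text{ whenever } n\le2d+1. \tag{9}
$$

We may therefore assume $n\ge3$. Balance $c$ and write $\rho$ as in (6). Multiply $\beta_1\beta_2$ by a power of $(1-s)/(1+s)$ to obtain $\beta'$ of degree exactly $2d+1$, and let $\beta=\beta'\beta_*$. By Lemma 5(c), $c^+=c_\beta$ is an interlacing BLT of degree $d+1$.

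Proposition 6 gives $D_\beta=\theta D$ for a contraction with $|\theta|\le|\theta_*|$. Since $|1-\theta^2|\le1+|\theta|^2$, parts (b) and (d) of Proposition 8 give

$$
1-|\theta|^2\ \ge\ |1-\theta^2|\,\frac{1-|\theta_*|^2}{1+|\theta_*|^2}\ \ge\ |1-\theta^2|\,\frac{\kappa_\beta\eta}{|u_\beta|}.
$$

Proposition 7 now yields $L(c^+)\le J(c^+)\le J(c)=L(c)$. ∎

## 5 Full Proof Details

### Step 1: Properties of Blaschke Products

*Proof of Lemma 5.* We have $\beta(-s)=1/\beta(s)$, and $|\beta|<1$ in $\operatorname{Re}s>0$. Hence $g_\beta$, $1/g_\beta$ and $u_\beta$ are odd real rational functions with positive real part in that half-plane. Foster's theorem [11] states that every such function has the form

$$as+\sum_j\frac{a_js}{s^2+\nu_j},\qquad a\ge0,\quad a_j>0,\quad \nu_j\ge0\text{ distinct}.$$

Dividing by $s$ gives (4). Since $\beta(\infty)^2=1$, the function $u_\beta$ has a pole at infinity, so $a>0$ for $S_\beta$.

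The sector $K$ is closed under sums, positive multiples and reciprocals. As $s/(s^2+\nu)=1/(s+\nu/s)$, the functions $g_\beta$ and $u_\beta$ map $K$ into $K$. Therefore $u_\beta^2=\frac12+\frac14(g_\beta^2+g_\beta^{-2})$ has real part at least $\frac12$.

The first two inequalities in (b) follow from the definition of $\Omega$. For (5), put $\phi=\pi/4-|\arg u|$ and $\psi=\pi/4-|\arg v|$. Then $\sin2\phi=\operatorname{Re}(u^2)/|u|^2\ge1/(2|u|^2)$, and likewise for $\psi$. By concavity of the sine,

$$\cos(\arg u\pm\arg v)\ge\sin(\phi+\psi)\ge\tfrac12(\sin2\phi+\sin2\psi).$$

For (c), suppose that $\deg\beta=2d+1$. Then $g_\beta$ has degree $2d+1$, a zero at $0$ and a pole at infinity. So the expansion (4) of $c_\beta$ has $a>0$ and exactly $d$ terms, all with $\nu_j>0$. Dividing by $c_0=a+\sum_ja_j\lambda_j$ gives (1), with

$$\alpha_j=a_j\lambda_j^2/c_0,\qquad \sum_j\alpha_j/\lambda_j=1-a/c_0<1.$$

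If the degree is smaller, multiply $\beta$ by the appropriate power of $(T-s)/(T+s)$ and let $T\to\infty$. ∎

### Step 2: Reflection Contracts the Error

*Proof of Proposition 6.* Write $u_i=u_{\beta_i}$. For nonconstant $\beta_1,\beta_2$,

$$
u_2+u_1=\frac{2(1-\beta_1^2\beta_2^2)}{(1-\beta_1^2)(1-\beta_2^2)},\qquad u_2-u_1=\frac{2(\beta_2^2-\beta_1^2)}{(1-\beta_1^2)(1-\beta_2^2)}.
$$

The second identity in (7) follows by substitution. By (5), $\operatorname{Re}(u_1\bar u_2)>0$ on $K$.

For (a), we have $D=-4\rho/(s(1-\rho^2))$, so

$$\theta=\frac{D_{\beta_1\beta_2}}{D}=\pm\frac{\beta_2^2-\beta_1^2}{1-\beta_1^2\beta_2^2}.$$

This is $\pm1$ if one factor is constant. Otherwise it is $\pm(u_2-u_1)/(u_2+u_1)$, which has modulus less than 1 on $K$.

For (b),

$$\theta=\frac{\beta_2(1-\beta_1^2)}{1-\beta_1^2\beta_2^2}=\frac{2\beta_2/(1-\beta_2^2)}{u_1+u_2}.$$

The last numerator has square $u_2^2-1$. Its modulus is therefore at most $|u_2|\le|u_1+u_2|$.

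In both cases $\theta$ is a ratio of real rational functions of $x$, and the bound extends to $x=1$ by continuity. ∎

### Step 3: From the Error to the Loss

*Proof of Proposition 7.* Write $U=S_\beta$. By Lemma 5(a), $U_0>U_1\ge U_2\ge\dots\ge0$. Thus

$$(1-x)U^{[n]}=U_0-\sum_{t=1}^n e_tx^t,\qquad e_t\ge0,\quad e_1>0,\quad \sum_te_t=U_0.$$

In the closed disc the right side vanishes only at $x=1$, and $U^{[n]}(1)>0$. So $U^{[n]}$ has no zeros there (the Eneström–Kakeya argument). Consequently,

$$
\langle U,S^2/U\rangle_n=\int\frac{\overline{U^{[n]}}}{U^{[n]}}\,(S^{[n]})^2\le\|S\|_n^2 .
$$

Let $Y=(1-\theta^2)(D^{[n]})^2/U$. By (2), $S^2-U^2=D^2-D_\beta^2$, so $S^2/U\equiv U+Y\pmod{x^n}$. Hence

$$
\|S\|_n^2-\|U\|_n^2\ge\langle U^{[n]},Y\rangle. \tag{10}
$$

The rational function $1/U=s/(2u_\beta)$ is bounded in the disc and positive on $[0,1)$. Thus $Y$ is analytic on the closed disc and nonnegative on $[0,1]$.

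Now consider the tail

$$V=\sum_{t\ge0}U_{n+t}x^t=\sum_j\frac{a_j\lambda_j^{n+1}}{1-\lambda_jx},$$

and split $U^{[n]}=(U-V)+(1-x^n)V$. Both terms are analytic on the closed disc, since the pole at $x=1$ cancels in each. The first term contributes

$$
\langle U-V,Y\rangle=aY(0)+\sum_ja_j\lambda_j(1-\lambda_j^n)Y(\lambda_j)\ge0 .
$$

On the circle, $|1-\lambda x|^2=(1-\lambda)^2+\lambda|1-x|^2$, so $|V|\le\sigma\kappa_\beta/|s|^2$. It follows that $|(1-x^n)V/U|\le\kappa_\beta\eta/|u_\beta|$. Parseval's identity and (10) give

$$
\|S\|_n^2-\|S_\beta\|_n^2\ge-\int|1-\theta^2|\frac{\kappa_\beta\eta}{|u_\beta|}|D^{[n]}|^2 .
$$

By (3), $\|D\|_n^2-\|D_\beta\|_n^2\ge\int(1-|\theta|^2)|D^{[n]}|^2$. Adding the two inequalities proves (8). ∎

The series $S$ and $D$ enter this proof only through their truncations. This is why $c$ may have zeros and poles inside the disc.

### Step 4: The Two Additional Roots

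*Proof of Proposition 8.* **(a)** The bound $|1-x^n|\le\min\{2,n|s|^2\}$ gives $\eta\le\tau$. Write $x=e^{\pm2i\phi}$ with $0<\phi\le\pi/2$, so that

$$\eta^2=\frac{\sin^2 n\phi}{n\sin\phi}.$$

If $n\sin\phi\ge1.3$, then $\eta^2<0.77$. Otherwise $\sin\phi<1.3/3$, which implies $\phi\le1.04\sin\phi$. Since $\sup_{y>0}\sin^2(y)/y=0.7246\ldots$, we again get $\eta^2<0.77<0.88^2$.

**(b)** The difference $S_\beta-2/s=4\beta^2/(s(1-\beta^2))$ vanishes to order at least four at $s=\sigma$. Differentiate (4) twice and three times with respect to $s^2$ at this point. With $y_j=(1+n\nu_j/2)^{-1}$, we obtain

$$
\sum_ja_jy_j^3=\tfrac34\sigma,\qquad \sum_ja_jy_j^4=\tfrac58\sigma .
$$

For $v\ge0$ we have

$$(1+v/n)^{-n-1/2}\le\frac{1+v}{(1+v/2)^4}.$$

Indeed, the logarithm of the right side divided by the left side vanishes at $0$, and its derivative is

$$\frac{(n-\frac52)v^2-\frac12v+1}{(n+v)(1+v)(2+v)}>0.$$

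Taking $v=n\nu_j$ gives $\lambda_j^{n+1/2}\le2y_j^3-y_j^4$. Hence $\kappa_\beta\le\frac32-\frac58=\frac78$.

**(c)** If $\tau\le0.7$, then $|u_\beta|\ge1/\sqrt2>\tau\ge\eta$. If $\tau>0.7$, then $s\in K$ implies

$$|\beta|\le|\beta_*|\le\frac{1+\tau^2-\sqrt2\,\tau}{1+\tau^2+\sqrt2\,\tau}<0.21.$$

In that case $|u_\beta|\ge(1-0.21^2)/(1+0.21^2)>0.9>\eta$.

**(d)** Write $u'=u_{\beta'}$ and $u_*=u_{\beta_*}$, with moduli $r$ and $r_*$. Put

$$E=\frac{\sqrt{\sigma^4+|s|^4}}{4\sigma|s|}=\frac{\sqrt{1+\tau^4}}{4\tau}.$$

We have $g_{\beta_*}=2\sigma s/(\sigma^2+s^2)$. Both $s^2$ and $g_{\beta_*}^2$ have nonnegative real part, so

$$
|u_*^2-1|^{1/2}=\frac{|\sigma^2-s^2|^2}{4\sigma|s||\sigma^2+s^2|}\le E\le\frac1{2|g_{\beta_*}|}\le\frac{|1+g_{\beta_*}^2|}{2|g_{\beta_*}|}=r_* .
$$

Define $\xi$ by $|u'+u_*|^2=(1+\xi)E^2$. By (5),

$$|u'+u_*|^2\ge r^2+r_*^2+\frac12\Big(\frac r{r_*}+\frac{r_*}r\Big),\qquad |1+u'u_*|^2\ge2+r^2r_*^2 .$$

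Using $E\le r_*$ and $r^2\ge\frac12$, the first inequality gives

$$\xi\ge\frac1{2rr_*},\qquad \xi\ge\frac3{2E^2}\ge12\tau^2 .$$

By (7), $|\theta_*|^2\le1/(1+\xi)$. So the left side of (d) is at least $Q=\xi|u_\beta|/(2+\xi)$. If $\xi>15$, then $\xi/(2+\xi)>7/8$, and (c) finishes the proof.

Suppose that $\xi\le15$. By (7) and the bounds above,

$$
Q^2=\frac{\xi^2|1+u'u_*|^2}{E^2(1+\xi)(2+\xi)^2}\ge\frac{16\tau^2(\frac14+2\xi^2)}{(1+\tau^4)(1+\xi)(2+\xi)^2}.
$$

To conclude that $Q\ge\frac78\tau\ge\frac78\eta$, it suffices to show

$$
(1+\tau^4)(4+8\xi+5\xi^2+\xi^3)\le5.2+41.7\,\xi^2, \tag{11}
$$

because the right side is less than $\frac{1024}{49}(\frac14+2\xi^2)$. There are two cases.

- If $\xi\le1$, then $\tau^4\le1/144$. Using $8\xi\le1+16\xi^2$, the left side of (11) is at most $\frac{145}{144}(5+22\xi^2)$.
- If $1\le\xi\le15$, the convex function $4\xi^{-2}+8\xi^{-1}+5+\xi$ is below $20.6$ at both endpoints. Since $\tau\le1$, the left side of (11) is at most $41.2\,\xi^2$. ∎

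This completes the proof of Theorem 1.

### Step 5: Removing the Extra Buffer near the Optimum

Near the optimum, the reflected product is already small at the scale $\sigma$. We show that $\beta_*$ can then be omitted.

*Proof of Theorem 2.* For $n\ge3$, apply Proposition 7 with $\beta=\beta_*((1-s)/(1+s))^n$ and $\theta=0$. Here $c_\beta\equiv b_\beta\equiv f\pmod{x^n}$. Parts (b) and (c) of Proposition 8 show that every balanced $c$ satisfies

$$
\|D\|_n^2\le32\big(L(c)-\mathrm{OPT}(n)\big). \tag{12}
$$

Suppose that the theorem is false. Then there is a sequence of triples $(n,d,c)$, with $c\in\mathcal R_d$ balanced, such that

$$
L(c)<\mathrm{OPT}^+_d(n),\qquad L(c)-\mathrm{OPT}(n)\to0. \tag{13}
$$

All limits below are along this sequence. The two classes coincide for $d=0$, so $d\ge1$. By (9), $n\ge2d+2$, and by (12), $\|D\|_n\to0$.

*The horizon tends to infinity.* Otherwise, pass to a subsequence with $n$ and $d$ fixed. By (2), the first $n$ coefficients of $\pm c$ tend to those of $f$. The Hankel matrix $(c_{i+j+1})_{i,j=0}^d$ is singular, because $pc=q$. But $(f_{i+j+1})_{i,j=0}^d$ is positive definite, because

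$$f_t=\frac1\pi\int_0^1\frac{\lambda^t\,d\lambda}{\sqrt{\lambda(1-\lambda)}}.$$

This is a contradiction, so $n\to\infty$.

Let $\beta=\beta_1\beta_2$ come from (6). Lemma 5(c) gives $L(c_\beta)\ge\mathrm{OPT}^+_d(n)$. We will contradict (13) by proving that eventually $J(c_\beta)\le J(c)$. If one factor is constant, then $c\in\{\pm c_\beta,\pm b_\beta\}$ and equality holds. So assume that both are nonconstant.

*The reflected product is small at scale $\sigma$.* By Lemma 5(a), the coefficients of $S_\beta$ are nonincreasing and dominate those of $D_\beta$ in absolute value. For $0<x<1$, Cauchy–Schwarz therefore gives

$$|D_\beta(x)|\le\|D_\beta\|_n/s+x^nS_\beta(x).$$

Also $S_\beta\ge2/s$ and $|D_\beta|/S_\beta=2|\beta|/(1+\beta^2)\ge|\beta|$. Since $\|D_\beta\|_n\le\|D\|_n$ by Proposition 6(a), we obtain

$$|\beta(\sigma z)|\le\tfrac12\|D\|_n+e^{-2z^2}\qquad(0<z<1/\sigma).$$

The functions $\beta(\sigma z)$ are bounded by 1 in $\operatorname{Re}z>0$. Any locally uniform limit of a subsequence decays faster than every exponential along the positive axis. By the Phragmén–Lindelöf principle, such a bounded analytic function is zero. Montel's theorem now gives

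$$
\beta(\sigma z)\to0,\qquad u_\beta(\sigma z)\to1,\qquad\text{locally uniformly in }\operatorname{Re}z>0. \tag{14}
$$

*The limit of $\kappa_\beta$.* From the expansion (4) of $S_\beta$, form the measure $\mu$ on $[0,\infty]$ with mass $a_j/(\sigma(1+v_j))$ at $v_j=\nu_j/\sigma^2$ and mass $\sigma a$ at infinity. For each $\omega>0$,

$$
\int\frac{1+v}{\omega+v}\,d\mu(v)=\frac{2u_\beta(\sigma\sqrt\omega)}{\sqrt\omega}\ \longrightarrow\ \frac2{\sqrt\omega}=\int_0^\infty\frac{2\,dv}{\pi\sqrt v\,(\omega+v)}.
$$

These test functions include the constant 1 and span a dense subspace of $C[0,\infty]$. So $\mu$ converges weakly to $2\,dv/(\pi\sqrt v(1+v))$. Moreover, $(1+v)(1+2v/n)^{-n-1/2}\to(1+v)e^{-2v}$ uniformly on $[0,\infty]$. Hence

$$\kappa_\beta\to\frac2\pi\int_0^\infty\frac{e^{-2v}}{\sqrt v}\,dv=\sqrt{2/\pi}<0.8.$$

By Proposition 8(a), eventually $\kappa_\beta\eta\le\min\{\tau,0.704\}$.

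*The integrand in (8) is nonnegative.* Write $u_i=u_{\beta_i}$ and $\chi=\cos(\arg u_1-\arg u_2)$. The contraction in Proposition 6(a) satisfies $1-|\theta|^2=\chi|1-\theta^2|$. It thus suffices to prove

$$\chi|u_\beta|\ge\min\{\tau,0.704\}.$$

If $\tau\ge1/12$, then $s/\sigma$ lies in a fixed compact subset of the right half-plane, where (14) applies. At each point, one factor satisfies $|\beta_i|^2\le|\beta|$. So one $u_i$ is $1+o(1)$, while the other lies in $K$. Hence $\chi|u_\beta|\ge1/\sqrt2-o(1)$ uniformly, which eventually exceeds $0.704$.

Now let $\tau<1/12$. By (5) and (7), $|u_\beta|\ge|u_1u_2|/(|u_1|+|u_2|)$ and $\chi\ge\frac18(|u_1|^{-1}+|u_2|^{-1})^2$. Foster's expansion gives $|u_i(s)|\le\sqrt2\,u_i(|s|)$ on $K$. Therefore

$$
\chi|u_\beta(s)|\ge\frac1{8\sqrt2}\Big(\frac1{u_1(|s|)}+\frac1{u_2(|s|)}\Big)\ge\frac1{8\sqrt2\,u_\beta(|s|)},
$$

where the last step uses (7) on the positive axis. On that axis, the expansion also shows that $u_\beta(y)/y$ is nonincreasing and $y\,u_\beta(y)$ is nondecreasing. Comparing with $y=12\sigma$ or $y=\sigma/12$ and using (14) gives $u_\beta(|s|)\le(1+o(1))/(12\tau)$ uniformly. Since $12>8\sqrt2$, eventually $\chi|u_\beta|\ge\tau$.

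Proposition 7 now gives $\mathrm{OPT}^+_d(n)\le J(c_\beta)\le J(c)=L(c)$, contradicting (13). ∎

### Step 6: Decayed Sums

*Proof of Theorem 3.* Replace $c(x)$ by $c(x/\gamma)$. The workload becomes $1/(1-x)$, and the inner product becomes $\langle F,G\rangle_\gamma=\sum_t\gamma^{2t}F_tG_t$, which is an average over $|x|=\gamma$. If the loss is finite, then the rational functions $c$ and $b$ are analytic on $|x|\le\gamma$.

Balance $c$ in this norm, and take $\beta=\beta_1\beta_2$ and $\theta$ from Proposition 6(a). Then $\|D_\beta\|_\gamma\le\|D\|_\gamma$. Since $S_\beta$ has no zeros in the disc, the argument for (10) applies without truncation. With $Y=(1-\theta^2)D^2/S_\beta$, it gives

$$
\|S\|_\gamma^2-\|S_\beta\|_\gamma^2\ge\langle S_\beta,Y\rangle_\gamma=aY(0)+\sum_ja_j\lambda_jY(\gamma^2\lambda_j)\ge0 .
$$

So $c_\beta$ has no larger loss. By Lemma 5(c), its loss is a limit of losses of interlacing BLTs of degree $d$. Undoing the substitution multiplies each $\alpha_i$ and $\lambda_i$ by $\gamma$, which preserves (1). ∎

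### Step 7: Multiple Participation

*Proof of Theorem 4.* If $c$ has nonnegative nonincreasing coefficients, its sensitivity is $\|y\|_n$ with $y=c/(1-x^3)$ [13, Theorem 2].

For the upper bound, take $c=1+\mu x+\mu^2x^2$ with $\mu=1-\varepsilon$ and $\varepsilon=k^{-1/3}$. Summing the coefficients of $1/c=(1-\mu x)/(1-\mu^3x^3)$ gives $|b_t-1/c(1)|\le\mu^t$. Hence

$$\|b\|_n^2\le\frac{3k}{c(1)^2}+\frac3\varepsilon,\qquad \|y\|_n^2=k(1+\mu^2+\mu^4)=\frac k3\,c(1)\big(c(1)+2\varepsilon^2\big).$$

Thus $L_k^2\le k^2(1+2\varepsilon^2)+9k/\varepsilon=k^2+11k^{4/3}$, which gives the claim.

For the lower bound, normalize $c_0=1$. The sequence $c_t$ is decreasing, and it is convex for $t\ge1$. By [1, Theorem 1], $1/c=1+\sum_i\hat\alpha_ix/(1-\hat\lambda_ix)$ with $\hat\alpha_i<0$ and $\hat\lambda_i\in(-1,1)$. Hence

$$b_t=\frac1{c(1)}+\sum_i\frac{|\hat\alpha_i|\hat\lambda_i^t}{1-\hat\lambda_i},\qquad\text{so}\qquad 1=b_0\ge b_2\ge b_4\ge\dots\ge0.$$

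Put $z_t=b_{n-1-t}$ and regard $y,z$ as vectors in $\mathbb R^n$. Their inner product is the coefficient of $x^{n-1}$ in $1/((1-x)(1-x^3))$, which is $k$. Therefore

$$
\Delta:=L_k^2-k^2=\|z\|^2\min_{h\ge0}\|y-hz\|^2=\|y\|^2\min_{h\ge0}\|z-hy\|^2 .
$$

Let $m=n/2$, a multiple of 6. If $c_m>\frac12$, then $y_t\ge k/4$ for all $t\ge m$, so $L_k=\Omega(k^{3/2})$. Assume instead that $c_m\le\frac12$. For $k/2\le j<k$, convexity gives

$$y_{3j}-y_{3j+2}=\sum_{i\le j}(c_{3i}-c_{3i+2})\ge\tfrac12(1-c_{3j+3})\ge\tfrac14 .$$

For the $k/4$ odd values of $j$ in this range, $z_{3j}\le z_{3j+2}$. Each such pair contributes at least $1/32$ to $\|y-hz\|^2$, so $\Delta\ge k\|z\|^2/128$.

If $b_m>\frac14$, then $\|z\|^2\ge m/32$ and $\Delta=\Omega(k^2)$. Otherwise $z_{n-1}-2z_{m-1}\ge\frac12$, while $y_{n-1}\le2y_{m-1}$ by monotonicity of $c$. These two coordinates give $\Delta\ge\|y\|^2/20$. Multiplying the two lower bounds yields $\Delta^2\ge k^3/2560$. In every case, $L_k\ge k+\Omega(\sqrt k)$. ∎

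## 6 An Algorithm for Converting Recurrences to BLTs

The proof of Theorem 1 is constructive.

**Algorithm 1 (Reflection).** *Input:* $c=q/p\in\mathcal R_d$ and a horizon $n\ge3$.

1. Multiply $q$ by $(\|b\|_n/\|c\|_n)^{1/2}$.
2. Form $P(s)=p(1-s^2)+s\,q(1-s^2)$ and divide it by $\gcd(P(s),P(-s))$.
3. Find the roots, and replace each root $z$ with $\operatorname{Re}z>0$ by $-z$.
4. Append copies of $-1$ until there are $2d+1$ roots. Then append $-\sqrt{2/n}$ twice.
5. Write the monic polynomial with these roots as $p^+(1-s^2)+s\,q^+(1-s^2)$.

*Return* $c^+=q^+/p^+$.

Line 1 takes $O(nd)$ operations by running the recurrences. The remaining work is independent of $n$. It is dominated by root finding in degree at most $2d+1$, for which the companion matrix method of [1] applies. The parameters in (1) are then read off the partial fractions of $c^+$.

**Example.** To illustrate the reflection alone, take the banded strategy $c=1+x/2$, whose inverse has the negative decay $-1/2$. Here $P(s)=-\frac12(s+1)^2(s-2)$. Reflection gives $(s+1)^2(s+2)=(6-4x)+s(6-x)$. The result is $(6-x)/(6-4x)$, the interlacing BLT with $\alpha=1/2$, $\lambda=2/3$ and $\hat\lambda=1/6$.

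## 7 Discussion and Open Problems

For private prefix sums with single participation, negative scales, complex decays and non-diagonal state updates together save at most one buffer in max loss. They save nothing in the near-optimal regime. This justifies optimizing over the class identified in [1], including its constraint $\sum_i\alpha_i/\lambda_i<1$.

We have not proved that $\mathrm{OPT}^+_d(n)=\mathrm{OPT}_d(n)$ for every pair $(n,d)$, although we conjecture it. Our compactness argument also gives no numerical value for $\delta_0$. The Frobenius loss and workloads with momentum are not covered.

Theorem 4 shows that the analogous statement fails under multiple participation, however many buffers are added. The recurrence used there is banded, and the gap lies in a lower-order term. It remains open to find a small parameterized class that is nearly as good as all of $\mathcal R_d$ in that setting.

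## References

[1] H. B. McMahan and K. Pillutla. An inversion theorem for Buffered Linear Toeplitz (BLT) matrices and applications to streaming differential privacy. arXiv:2504.21413, 2025.

[2] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke and A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. *FOCS*, 2024. arXiv:2404.16706.

[3] H. Fichtenberger, M. Henzinger and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.

[4] H. B. McMahan, Z. Xu and Y. Zhang. A hassle-free algorithm for private learning in practice: Don't use tree aggregation, use BLTs. 2024.

[5] Q.-A. Xiang, Y. Liu, X.-Y. Yang and Y.-J. Song. Global optimality of independent damped modes for finite-band $1/|\omega|$ spectra in passive Lindblad networks. arXiv:2608.04539, 2026.

[6] D. W. Kammler. Least squares approximation of completely monotonic functions by sums of exponentials. *SIAM J. Numer. Anal.* 16, 1979.

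[7] L. Baratchart and F. Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: A uniqueness theorem. *Constr. Approx.* 9:1–21, 1993.

[8] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11:11–14, 1964.

[9] L. N. Trefethen and L. Halpern. Well-posedness of one-way wave equations and absorbing boundary conditions. *Math. Comp.* 47:421–435, 1986.

[10] V. Druskin, S. Güttel and L. Knizhnerman. Near-optimal perfectly matched layers for indefinite Helmholtz problems. *SIAM Review* 58:90–116, 2016.

[11] R. M. Foster. A reactance theorem. *Bell System Tech. J.* 3:259–267, 1924.

[12] E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.* 21, 1913.

[13] N. P. Kalinin and C. H. Lampert. Banded square root matrix factorization for differentially private model training. *NeurIPS*, 2024.
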